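# A Short Proof of Backstepping Stabilization for Coupled Transport Equations and the Linearized Bilayer Saint-Venant Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove the theorem of Diagne, Tang, Diagne and Krstic that a backstepping boundary controller exponentially stabilizes, in $L^2$, a system of $n$ rightward and $m$ leftward transport equations. The speeds are $C^1$ and do not vanish, the leftward speeds are strictly ordered, and the couplings are bounded, with no diagonal term in the leftward equations. The proof uses one weighted $L^1$ inequality twice. Together with the Hahn–Banach theorem, it gives a bounded weak solution of the kernel equations. It then shows that every such solution yields a controller that brings the state to zero in finite time. No successive approximations, inverse transformation or Lyapunov analysis of a target system are needed.

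## I. Introduction

Canals and estuaries can usually be actuated only at their ends. When the water consists of two layers that do not mix, small deviations from a subcritical flow travel as four coupled waves, two in each direction. Diagne, Tang, Diagne and Krstic [1] stabilize these waves through a theorem on general $n+m$ systems with spatially varying coefficients. That theorem is the subject of this paper.

The controller originates with Hu, Di Meglio, Vazquez and Krstic [2], and [3] treats variable coefficients. The established proofs have three stages. One solves the kernel equations, inverts a Volterra transformation, and analyzes a target system, either by a Lyapunov function [1], [3] or along characteristics [2], [3]. Coron, Hu and Olive [4] add a simple second transformation that shortens the settling time, but they start from the kernel of [3]. The first stage is the long one. It is omitted in [1] and carried out in [2, Sec. VI] by integral equations along characteristics and successive approximations. The recent work [5] still identifies it as the main difficulty of the method and takes it from [2], [3].

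Here the weak form of the kernel equations is read as the representation of a linear functional. One estimate shows that this functional is bounded, so a kernel exists. The same weak form, tested on a closed-loop trajectory, shows that the state vanishes at the uncontrolled end after a finite time. The state then vanishes everywhere. Apart from calculus in $H^1$ and linear ODEs, we use only the Hahn–Banach theorem, the duality $(L^1)^*=L^\infty$ and the Hille–Yosida theorem.

Several ingredients are borrowed. The triangular structure and the settling time come from [2], [3], and our parameter $\kappa<1$ plays the role of the factor $1-\epsilon$ in the recursive bound of [2]. Obtaining weak solutions from an estimate for the adjoint problem is a classical method, see Friedrichs [6]. Exponential weights are standard in boundary control [7]. Exchanging $t$ and $x$ is central to the method of Li and Rao [8], and is applied to the target system in [2]. Strecker, Aamo and Cantoni [9] design feedback by predicting the state along the characteristics that carry the inputs. Our contribution is the duality construction of the kernel and the short proof that results.

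Section II recalls the bilayer model. Section III presents the general system and its controller, and proves the theorem. Section IV concludes.

## II. Problem Statement

### A. The bilayer Saint-Venant model

Over a flat bottom, the thicknesses $H_i$ and velocities $U_i$ of the upper ($i=1$) and lower ($i=2$) layers obey

$$
\begin{aligned}
&\partial_tH_i+\partial_x(H_iU_i)=0,\qquad i=1,2,\\
&\partial_tU_1+\partial_x\big(\tfrac12U_1^2+g(H_1+H_2)\big)=-C_f|U_1-U_2|(U_1-U_2),\\
&\partial_tU_2+\partial_x\big(\tfrac12U_2^2+g(H_2+rH_1)\big)=rC_f|U_1-U_2|(U_1-U_2),
\end{aligned}
\tag{1}
$$

where $g$ is gravity, $r$ is the density ratio and $C_f$ is the friction coefficient.

### B. The linearized model in Riemann coordinates

Linearize (1) at a constant state. In the subcritical regime considered in [1], the Jacobian of the flux has four distinct real eigenvalues, two of each sign. Diagonalizing it gives two rightward states $u$ and two leftward states $v$, coupled by terms of order zero. The problem is to stabilize the origin by acting on $v$ at $x=1$.

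## III. Controller Design for a General System

### A. The general control system

For $t>0$ and $0<x<1$, the system of [1] is

$$
\partial_tu+\Lambda^{\rm r}(x)\partial_xu=S^{\rm r}(x)u+S^{\rm l}(x)v,\qquad
\partial_tv-\Lambda^{\rm l}(x)\partial_xv=S^{\rm o}(x)u,
\tag{2}
$$

$$
u(t,0)=Q_0v(t,0),\qquad v(t,1)=R_1u(t,1)+\mathfrak U(t).
\tag{3}
$$

Here $u\in\mathbb R^n$, $v\in\mathbb R^m$, $\Lambda^{\rm r}=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\Lambda^{\rm l}=\operatorname{diag}(\mu_1,\dots,\mu_m)$. The constant matrices $Q_0$ and $R_1$ are arbitrary. Put $N=m+n$ and

$$
w=\begin{pmatrix}v\\u\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}-\Lambda^{\rm l}&0\\0&\Lambda^{\rm r}\end{pmatrix}=\operatorname{diag}(c_1,\dots,c_N),\qquad
S=\begin{pmatrix}0&S^{\rm o}\\S^{\rm l}&S^{\rm r}\end{pmatrix}.
$$

Then (2) reads

$$
Pw:=\partial_tw+\Lambda\partial_xw-Sw=0.
\tag{4}
$$

We study (3)–(4) under the following hypotheses.

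* **(H1)** The $\lambda_k$ and $\mu_i$ are positive and $C^1$ on $[0,1]$. The matrix $S$ belongs to $L^\infty(0,1)$, and $S_{ii}=0$ for $i\le m$.
* **(H2)** $\mu_1>\dots>\mu_m$ on $[0,1]$.

Hypothesis (H1) is assumed throughout. It covers (2) and also allows coupling between different leftward states. Hypothesis (H2) is the strict ordering assumed in [1], with the components of $v$ numbered in the reverse order, as in [2]. It is used only to show that a kernel exists.

For vectors we write $|w|=\sum_k|w_k|$. The letter $C$ denotes positive constants independent of $w$.

### B. Target system and backstepping controller

Backstepping seeks an $m\times N$ kernel $G$ on $\mathbb T=\{0\le\xi\le x\le1\}$ such that $\beta=v-\int_0^xG(x,\xi)w(t,\xi)\,d\xi$ satisfies

$$
\partial_t\beta-\Lambda^{\rm l}\partial_x\beta=\Delta(x)\beta(t,0),\qquad \beta(t,1)=0,
$$

with $\Delta=(\delta_{ij})$ strictly lower triangular. For us this target system is only the motivation for the kernel equations

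$$
\Lambda^{\rm l}(x)\partial_xG-\partial_\xi\big(G\Lambda(\xi)\big)-GS(\xi)=0,
\tag{5a}
$$

$$
\Lambda^{\rm l}(x)G(x,x)+G(x,x)\Lambda(x)=-S_-(x),
\tag{5b}
$$

$$
G(x,0)\Lambda(0)\begin{pmatrix}I\\Q_0\end{pmatrix}=-\Delta(x),
\tag{5c}
$$

where $S_-$ consists of the first $m$ rows of $S$, and for the controller

$$
\mathfrak U(t)=-R_1u(t,1)+\int_0^1K(\xi)w(t,\xi)\,d\xi,\qquad K=G(1,\cdot).
\tag{6}
$$

With $G=(G_{22}\;\;G_{21})$, these are the kernel equations and the controller of [1]. (The equation for $G_{22}$ is misprinted there, with $\Lambda^{\rm r}$ in place of $\Lambda^{\rm l}$.)

We now write (5) in weak form, one row at a time. For $i\le m$, let

$$
\phi_i(x)=\int_0^x\frac{d\xi}{\mu_i(\xi)},\qquad \tau_i=\phi_i(1),\qquad X_i(t)=\phi_i^{-1}(\tau_i-t).
$$

The curve $x=X_i(t)$ is the characteristic of $v_i$ from $(t,x)=(0,1)$ to $(\tau_i,0)$. It bounds the curved triangle

$$
D_i=\{(t,x):0<t<\tau_i,\ 0<x<X_i(t)\}.
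$$

Since $X_i'=-\mu_i(X_i)$, the divergence theorem for $a,b\in H^1(D_i)$ reads

$$
\iint_{D_i}(\partial_ta+\partial_xb)=\int_0^{\tau_i}(\mu_ia+b)(t,X_i(t))\,dt-\int_0^{\tau_i}b(t,0)\,dt-\int_0^1a(0,x)\,dx.
\tag{7}
$$

Define a space of test functions, and a linear functional on it, by

$$
\mathcal W_i=\{w\in H^1(D_i)^N:\ u(\cdot,0)=Q_0v(\cdot,0)\},\qquad
\ell_i(w)=\int_0^{\tau_i}(Sw)_i(t,X_i(t))\,dt.
$$

Suppose that $G$ is a $C^1$ solution of (5). Denote the $i$th rows of $G$ and $K$ by $G_i$ and $K_i$, and set $\Gamma_i(t,x)=G_i(X_i(t),x)$. For $w\in\mathcal W_i$, take $a=\Gamma_iw$ and $b=\Gamma_i\Lambda w$. The three equations (5) give, in turn,

* $\partial_ta+\partial_xb=\Gamma_iPw$ in $D_i$;
* $\mu_ia+b=-(Sw)_i$ on $x=X_i(t)$;
* $b=-\sum_{j<i}\delta_{ij}(X_i(t))\,v_j$ on $x=0$.

Hence (7) becomes

$$
\ell_i(w)=-\int_0^1K_i(x)w(0,x)\,dx+\sum_{j<i}\int_0^{\tau_i}\delta_{ij}(X_i(t))\,v_j(t,0)\,dt-\iint_{D_i}\Gamma_i\,Pw.
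\tag{8}
$$

**Definition.** A *weak solution* of (5) is a triple $(G,K,\Delta)$ of bounded measurable matrix functions, with $\Delta$ strictly lower triangular, such that (8) holds for all $i\le m$ and all $w\in\mathcal W_i$.

This class also contains the bounded kernels that solve (5) along characteristics, such as the possibly discontinuous ones of [2], [3]. Indeed, the $k$th term of $\partial_ta+\partial_xb$ above is $c_k^{-1}(\partial_t+c_k\partial_x)(c_k\Gamma_{ik}w_k)$. For this term, (7) requires only the fundamental theorem of calculus on almost every characteristic of speed $c_k$.

For every weak solution, $K$ is the weak trace of $G$ on $x=1$, so (6) keeps its meaning. To see this, take $w=\chi(t)\zeta(x)$ in (8), with $\zeta\in C_c^\infty(0,1)^N$ and $\chi$ supported near $t=0$. It follows that $t\mapsto\int\Gamma_i\zeta\,dx$ has a bounded weak derivative near $t=0$, and has the value $\int K_i\zeta\,dx$ at $t=0$.

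### C. Existence of the kernel

The following inequality will be used twice.

**Lemma 1.** *Let $\psi\in C^1(\mathbb R\times[0,1])$, and let $p_1,\dots,p_N\in[-1,1]$ and $\alpha>0$ be constants such that $p_k(\partial_t\psi+c_k\partial_x\psi)\ge\alpha$ for all $k$. There is $\rho>0$ such that, for every $H^1$ function $w$ on an open subset of $\mathbb R\times(0,1)$, the functions*

$$
a=e^{-\rho\psi}\sum_kp_k|w_k|,\qquad b=e^{-\rho\psi}\sum_kp_kc_k|w_k|
$$

*satisfy, almost everywhere,*

$$
\partial_ta+\partial_xb\le e^{-\rho\psi}\big(|Pw|-|w|\big).
\tag{9}
$$

**Proof.** Almost everywhere, $(\partial_t+c_k\partial_x)|w_k|=\operatorname{sgn}(w_k)\,(Sw+Pw)_k$. Therefore

$$
e^{\rho\psi}(\partial_ta+\partial_xb)\le-\rho\alpha|w|+|\Lambda'w|+|Sw|+|Pw|.
$$

Since $\Lambda'$ and $S$ are bounded, any large enough $\rho$ works. ∎

**Lemma 2.** *Under (H1) and (H2), the kernel equations (5) have a weak solution.*

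**Proof.** Fix $i\le m$. Choose $\varepsilon\in(0,1]$ such that $\varepsilon|\Lambda^{\rm r}(0)Q_0y|\le|\Lambda^{\rm l}(0)y|$ for all $y\in\mathbb R^m$, and set

$$
p_k=-1\quad(k<i),\qquad p_k=1\quad(i\le k\le m),\qquad p_k=\varepsilon\quad(k>m).
$$

By (H2), $p_k(\mu_i+c_k)>0$ on $[0,1]$ for every $k\ne i$. Take $\psi=t+\kappa\phi_i(x)$ with $0<\kappa<1$, so that

$$
p_k(\partial_t\psi+c_k\partial_x\psi)=p_k(\mu_i+\kappa c_k)/\mu_i.
$$

For $k=i$ this equals $1-\kappa>0$. For $k\ne i$ it has a positive minimum on $[0,1]$ if $\kappa$ is close to $1$. Fix such a $\kappa$ and apply Lemma 1 to $w\in\mathcal W_i$. Since $\psi$ is nonnegative and bounded on $D_i$, we have $\partial_ta+\partial_xb\le|Pw|$ there. On the three sides we have the following bounds.

* On $x=X_i(t)$, because $S_{ii}=0$,
$$
\mu_ia+b=e^{-\rho\psi}\sum_{k\ne i}p_k(\mu_i+c_k)|w_k|\ge C^{-1}|(Sw)_i|.
$$
* On $x=0$, by the choice of $\varepsilon$,
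$$
b=e^{-\rho\psi}\Big(\sum_{j<i}\mu_j|v_j|-\sum_{j\ge i}\mu_j|v_j|+\varepsilon|\Lambda^{\rm r}Q_0v|\Big)\le2\sum_{j<i}\mu_j|v_j|.
$$
* On $t=0$, $a\le|w|$.

Inserting these bounds in (7) gives

$$
|\ell_i(w)|\le C\Big(\|w(0,\cdot)\|_{L^1(0,1)}+\sum_{j<i}\|v_j(\cdot,0)\|_{L^1(0,\tau_i)}+\|Pw\|_{L^1(D_i)}\Big).
\tag{10}
$$

As $w$ ranges over $\mathcal W_i$, the triples $\big(w(0,\cdot),\,(v_j(\cdot,0))_{j<i},\,Pw\big)$ form a linear subspace of

$$
L^1(0,1)^N\times L^1(0,\tau_i)^{i-1}\times L^1(D_i)^N.
$$

By (10), $\ell_i(w)$ depends only on the triple and defines a bounded linear functional on this subspace. The Hahn–Banach theorem extends it to the whole product, where it is represented by $L^\infty$ functions. Name these $-K_i$, $(\delta_{ij}\circ X_i)_{j<i}$ and $-\Gamma_i$, and put $G_i(x,\xi)=\Gamma_i(X_i^{-1}(x),\xi)$. The representation is exactly (8). ∎

### D. The state at the uncontrolled boundary

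Fix any weak solution of (5). Under the controller (6), the boundary conditions (3) become

$$
u(t,0)=Q_0v(t,0),\qquad v(t,1)=\int_0^1K(\xi)w(t,\xi)\,d\xi.
\tag{11}
$$

Let $Aw=-\Lambda w'+Sw$, with domain $\mathcal D$ consisting of the functions in $H^1(0,1)^N$ that satisfy (11). Well-posedness is standard, and we include it for completeness.

**Lemma 3.** *The domain $\mathcal D$ is dense in $L^2(0,1)^N$, and $A$ generates a strongly continuous semigroup. Its trajectories, the closed-loop solutions, satisfy*

$$
\|w(t)\|_{L^2}\le Me^{\omega t}\|w(0)\|_{L^2}
\tag{12}
$$

*for some $M,\omega>0$. If $w(0)\in\mathcal D$, then $w\in C^1([0,\infty);L^2)\cap C([0,\infty);H^1)$.*

**Proof.** We use the Hille–Yosida theorem in the following form [10, Prop. 7.1 and Thm. 7.4]. Let $B$ be a linear operator in a real Hilbert space $H$, with $\langle Bz,z\rangle\ge0$ on $D(B)$ and $I+B$ onto. Then $D(B)$ is dense. For each initial value in $D(B)$, the equation $z'+Bz=0$ has a unique solution in $C^1([0,\infty);H)\cap C([0,\infty);D(B))$, and $\|z(t)\|\le\|z(0)\|$.

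Equip $L^2$ with the inner product $\int_0^1(v^T\tilde v+\eta\,u^T\tilde u)\,dx$, where $\eta>0$ satisfies $\eta\,Q_0^T\Lambda^{\rm r}(0)Q_0\le\Lambda^{\rm l}(0)$. Integration by parts and (11) give, for some $\omega>0$ and all $w\in\mathcal D$,

$$
2\langle Aw,w\rangle\le v(1)^T\Lambda^{\rm l}(1)v(1)+C\|w\|_{L^2}^2\le2\omega\langle w,w\rangle.
$$

So $B=\omega-A$ is nonnegative, and $I+B$ is injective. For $f\in L^2$, the solutions of the ODE $(1+\omega)w+\Lambda w'-Sw=f$ form an affine space of dimension $N$, on which (11) imposes $N$ linear equations. By injectivity this square system is nonsingular, so $I+B$ is onto. Apply the theorem, put $w=e^{\omega t}z$, and extend to $L^2$ data by density. The graph norm on $\mathcal D$ is equivalent to the $H^1$ norm, because $\Lambda^{-1}$ is bounded. ∎

In particular, a solution starting in $\mathcal D$ is continuous in $(t,x)$ and belongs to $H^1$ on bounded rectangles. It can therefore serve as a test function in (8).

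**Lemma 4.** *If $w(0)\in\mathcal D$, then $w(t,0)=0$ for all $t\ge T_0:=\tau_1+\dots+\tau_m$.*

**Proof.** Apply (8) to the shifted solution $w(t+\cdot,\cdot)$. By (4), $(Sw)_i$ is the derivative of $v_i$ along its characteristics. So, for almost every $t\ge0$, the left side of (8) equals $v_i(t+\tau_i,0)-v_i(t,1)$. On the right side, the first term equals $-v_i(t,1)$ by (11), and the last term is zero. Hence

$$
v_i(t+\tau_i,0)=\sum_{j<i}\int_0^{\tau_i}\delta_{ij}(X_i(s))\,v_j(t+s,0)\,ds.
$$

The sum is empty for $i=1$. By induction on $i$ and continuity, $v_i(t,0)=0$ for $t\ge\tau_1+\dots+\tau_i$. Finally, $u(t,0)=Q_0v(t,0)$. ∎

### E. Stability of the closed-loop system

Set

$$
\theta(x)=\int_0^x\frac{d\xi}{\min_k\lambda_k(\xi)},\qquad t_F=T_0+\theta(1).
$$

**Theorem 1.** *Assume (H1).*

1. *If (H2) holds, the kernel equations (5) have a weak solution.*
2. *For every weak solution of (5), the origin of the system (3)–(4) with the controller (6) is exponentially stable in $L^2$. More precisely, every solution with $w(0)\in L^2(0,1)^{n+m}$ vanishes for $t\ge t_F$, and for each $\gamma>0$ there is $C_\gamma$, independent of $w(0)$, such that*
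$$
\|w(t)\|_{L^2}\le C_\gamma e^{-\gamma t}\|w(0)\|_{L^2},\qquad t\ge0.
$$

**Proof.** Part 1 is Lemma 2. For part 2, first let $w(0)\in\mathcal D$. Apply Lemma 1 with $\psi=x$ and $p_k=\operatorname{sgn}c_k$, so that

$$
a=e^{-\rho x}\big(|u|-|v|\big),\qquad b=e^{-\rho x}\big(|\Lambda^{\rm r}u|+|\Lambda^{\rm l}v|\big).
$$

Let $\sigma=\max_{j,x}1/\mu_j(x)$ and $T>t_F+\sigma$, and consider

$$
\Omega=\{(t,x):0<x<1,\ T_0+\theta(x)<t<T-\sigma x\}.
$$

Up to positive factors, the outward flux of $(a,b)$ through the four sides of $\Omega$ is

* $-b=0$ on $x=0$, by Lemma 4;
* $b\ge0$ on $x=1$;
* $\theta'b-a\ge0$ on $t=T_0+\theta(x)$, since $\theta'|\Lambda^{\rm r}u|\ge|u|$;
* $\sigma b+a\ge0$ on $t=T-\sigma x$, since $\sigma|\Lambda^{\rm l}v|\ge|v|$.

As $Pw=0$, integrating (9) yields

$$
0\le\iint_\Omega(\partial_ta+\partial_xb)\le-\iint_\Omega e^{-\rho x}|w|.
$$

Thus $w=0$ in $\Omega$. Since $T$ is arbitrarily large, $w(t)=0$ for all $t\ge t_F$. By (12) and the density of $\mathcal D$, the same holds for every initial state in $L^2$. Using (12) on $[0,t_F]$ gives the stated estimate with $C_\gamma=Me^{(\omega+\gamma)t_F}$. ∎

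Theorem 1 contains [1, Thm. 1]. The continuity assumption made there on the auxiliary kernels $C^{\rm r}$ and $C^{\rm l}$ of the target system is not needed, since these kernels never appear.

The linearized bilayer model of Section II is the case $n=m=2$ with constant coefficients. If diagonalization leaves a term $S_{ii}v_i$ in a leftward equation, replacing $v_i$ by $e^{S_{ii}x/\mu_i}v_i$ removes it. In (3), this only rescales the rows of $R_1$ and the inputs. In the subcritical regime, two boundary inputs therefore stabilize the linearized model exponentially, and in fact in finite time.

## IV. Conclusion and Future Work

The stabilization theorem of [1], including the existence of its controller, follows from the identity (8) and the inequality (9). On a characteristic triangle, (9) bounds the functional that the kernel represents. On a closed-loop trajectory, (8) forces the state to vanish at $x=0$, and (9) carries this across the domain.

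The existence argument is nonconstructive. It does not give the uniqueness under additional boundary data, or the piecewise smoothness for smoother coefficients, that are established in [2], [3]. The $L^2$ theorem needs neither, and our stability proof applies to those kernels as well. Smoothness does matter for quasilinear systems such as (1). It would be of interest to obtain it from versions of (10) in other norms.
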